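# Complexity of Branching- and Alternating-Time Temporal Logics with a Single Hereditary Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model is hereditary if every propositional variable, once true, stays true. We show that satisfiability of single-variable formulas in hereditary models is EXPTIME-complete for **CTL** and **ATL** and 2EXPTIME-complete for **CTL**\* and **ATL**\*. For **ATL** and **ATL**\* with at least two agents, this remains so without the connective "next". For **CTL** and **CTL**\* without "next", the problem is PSPACE-complete, with one variable or with arbitrarily many. This collapse depends on notation. For **CTL**\* without "next", the problem becomes EXPSPACE-complete if equivalence is a primitive connective or if formulas are given as circuits. For **CTL** circuits without "next", it is EXPTIME-complete.

## 1 Introduction

The logics **CTL** and **CTL**\* describe the possible executions of a reactive system. Their generalisations **ATL** and **ATL**\* [1] describe what groups of agents within a system can enforce. Deciding whether a specification written in one of these logics has a model is expensive: the problem is EXPTIME-complete for **CTL** and **ATL** [6, 8, 9] and 2EXPTIME-complete for **CTL**\* and **ATL**\* [7, 19, 22].

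Rybakov and Shkatov [17] showed that these bounds already hold for formulas with one variable; see [16] for a recent account of this line of work. Since variable-free formulas are easy, the number of variables cannot be lowered. One can, however, ask how often the remaining variable has to change its value. In the models of [17], it alternates along chains whose length grows with the input. The least one could allow is a single change on each execution. The variable then records an irreversible event, such as termination or failure. We call models whose variables all behave in this way *hereditary*.

Heredity appears in [17] as an obstacle. Halpern's method of eliminating variables [10], when applied to transitive modalities, needs hard formulas that have hereditary models. Rybakov and Shkatov argue informally that such formulas describe only short chains of states, whereas proofs of EXPTIME-hardness use exponentially long ones, and they design their embedding to avoid heredity.

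We determine when this obstacle is real. For the branching-time logics, satisfiability in hereditary models is complete for the classes in the following table. Every lower bound holds with one variable, and every upper bound with arbitrarily many.

| | with "next" | without "next" | without "next", primitive $\leftrightarrow$ | without "next", circuits |
|---|---|---|---|---|
| **CTL** | EXPTIME | PSPACE | PSPACE | EXPTIME |
| **CTL**\* | 2EXPTIME | PSPACE | EXPSPACE | EXPSPACE |

The first column strengthens the complexity results of [17]. The variable $p$ needs to be true at only one, absorbing, state, and "next" is needed only in the subformula $\exists\bigcirc p$. The second column shows that, for **CTL**\*, no polynomial-time reduction can remove this last use of "next". With two agents it can be removed: **ATL** and **ATL**\* keep their full complexity with one hereditary variable and no "next".

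The closest earlier results concern intuitionistic and dynamic logics. Intuitionistic logic, whose models are hereditary, is PSPACE-complete [21], even with two variables [15], while its one-variable formulas have a simple classification [13]. Variable-free propositional dynamic logic is EXPTIME-complete [18]. As a dead end resembles an absorbing state marked by $p$, the hardness of **CTL** with unrestricted use of "next" is close to that result. Our main contribution concerns the languages without "next".

Primitive equivalence is known to make modal formulas exponentially more succinct [3], and Pfau [14] proves such gaps for **CTL**, for both equivalence and circuits. Those gaps do not change the complexity of ordinary satisfiability, since subformulas can be named by fresh variables. Hereditary variables cannot serve as such names, and we obtain a gap between provably different complexity classes.

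Our lower bounds use two existing devices: attaching small models that represent variables [10], and relativising path quantifiers to a guard [17]. In [17], the value of a variable is read off the immediate successors of a state. Without "next", one can only inspect whole stretches of a path. We therefore let each simulated variable be controlled by an earlier one, whose changes mark the ends of the stretches.

Section 2 recalls the branching-time logics, and Section 3 gives the embedding. Section 4 treats formulas without "next", and Section 5 their succinct notations. Sections 6 and 7 deal with alternating time, and Section 8 concludes.

## 2 Branching-time temporal logics

State formulas $\varphi$ and path formulas $\vartheta$ of **CTL**\* are given by
$$\varphi ::= p\mid\bot\mid(\varphi\to\varphi)\mid\forall\vartheta,\qquad \vartheta ::= \varphi\mid(\vartheta\to\vartheta)\mid(\vartheta\,\mathcal U\,\vartheta)\mid\bigcirc\vartheta,$$
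with $p$ a variable. The symbols $\top,\neg,\wedge,\vee,\leftrightarrow,\Diamond,\Box,\exists$ are the usual abbreviations. **CTL**-formulas are built from variables and $\bot$ using $\to$, $\forall\bigcirc$, $\forall\,\mathcal U$ and $\exists\,\mathcal U$. A formula is *next-free* if it does not contain $\bigcirc$.

A model $\mathfrak M=(S,\mapsto,V)$ consists of a set of states, a serial transition relation, and a valuation. A path $\pi$ is an infinite sequence $\pi[0]\mapsto\pi[1]\mapsto\cdots$, and $\pi[i,\infty]$ is its suffix from position $i$. A state satisfies $\forall\vartheta$ if all paths from it satisfy $\vartheta$. A path satisfies a state formula if its first state does, and satisfies $\bigcirc\vartheta$ if $\pi[1,\infty]$ satisfies $\vartheta$. It satisfies $\vartheta_1\,\mathcal U\,\vartheta_2$ if some suffix satisfies $\vartheta_2$ and all earlier suffixes satisfy $\vartheta_1$.

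A state formula *falls* at a transition $s\mapsto s'$ if it is true at $s$ and false at $s'$. It *rises* if it is false at $s$ and true at $s'$. In either case it *changes*. A model is *hereditary* if no variable ever falls, and a formula is *h-satisfiable* if it is true at some state of a hereditary model.

The length $|\varphi|$ is the number of symbols other than parentheses, with abbreviations unfolded. This is the *standard notation*, which we use unless stated otherwise. In the *$\leftrightarrow$-notation*, $\leftrightarrow$ is primitive and is allowed wherever $\to$ is. In the *circuit notation*, a formula is a directed acyclic graph in which each subformula is stored once. Formulas in either of the first two notations convert to circuits in polynomial time.

Completeness is always with respect to polynomial-time many-one reductions. We use the known completeness results for satisfiability quoted in the introduction. Their upper bounds carry over to h-satisfiability, since $\varphi$ is h-satisfiable if, and only if,
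$$\varphi\wedge\bigwedge_{p\text{ occurs in }\varphi}\forall\Box(p\to\forall\Box p)\tag{1}$$
is satisfiable. To see this, discard unreachable states and make all other variables false.

The *arguments* of $\forall\vartheta$ are the maximal occurrences of state formulas in $\vartheta$. An argument is *negative* if it lies in an odd number of antecedents in $\vartheta$, and *positive* otherwise. The truth of $\vartheta$ on a path depends only on the sequence of vectors of truth values of the arguments. If $\vartheta$ is next-free, it is *invariant under stuttering*: replacing each member of this sequence by a finite, positive number of copies does not affect its truth [12].

## 3 Single-variable fragments of CTL\* and CTL over hereditary models

We first describe the construction behind all our lower bounds.

Let $\varphi$ be a next-free formula with variables among $q_1,\dots,q_n$, and let $q_0$ be a further variable. Fix a function $\mu:\{1,\dots,n\}\to\{0,\dots,n-1\}$ with $\mu(i)<i$. Call a model *$\mu$-controlled* if

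- **(C1)** for $1\le i\le n$, the variable $q_i$ falls only at transitions where $q_{\mu(i)}$ changes;
- **(C2)** from every state, some state satisfying $q_0$ is reachable.

Put $m=2n+1$. Let $u_k$ be $p$ for even $k$ and $\forall\Box\neg p$ for odd $k$. Define
$$D_0=\neg p\wedge\exists\Diamond p,\qquad D_{k+1}=D_0\wedge\exists(D_k\,\mathcal U\,u_{k+1}),$$
$$A_k=D_k\wedge\neg D_{k+1}\quad(1\le k\le 2n),\qquad \Gamma=D_{m+1}.$$
These formulas have length $O(n)$. As $D_0$ is incompatible with every $u_k$, the implication $D_{k+1}\to D_k$ is valid. Hence $\Gamma$ is incompatible with every $A_k$.

Fix a state formula $\tau$, which will stand for $q_0$. Let $B_0=\tau$ and, for $1\le i\le n$,
$$B_i=\neg\exists\big((\Gamma\wedge B_{\mu(i)})\,\mathcal U\,A_{2i}\big)\ \wedge\ \neg\exists\big((\Gamma\wedge\neg B_{\mu(i)})\,\mathcal U\,A_{2i-1}\big).$$
Let the translation $\cdot'$ commute with $\bot$, $\to$ and $\mathcal U$, and satisfy
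$$q_i'=B_i,\qquad(\forall\vartheta)'=\forall(\Box\Gamma\to\vartheta').$$
Finally, put
$$\varphi^*=\exists\Box\Gamma\wedge\varphi'.$$
If $\mu$ is identically $0$, then $\varphi^*$ is computable in polynomial time.

For **CTL**-formulas, we stay within **CTL** by using the equivalent clauses
$$(\exists(\psi\,\mathcal U\chi))'=\exists\big((\Gamma\wedge\psi')\,\mathcal U\,(\chi'\wedge\exists\Box\Gamma)\big),\qquad(\forall(\psi\,\mathcal U\chi))'=\forall\big(\psi'\,\mathcal U\,(\chi'\vee\neg\exists\Box\Gamma)\big).$$
Both equivalences hold because every state on a $\Box\Gamma$-path satisfies $\exists\Box\Gamma$, and every finite path of such states extends to a $\Box\Gamma$-path.

**Lemma 3.1.** *If $\varphi^*$ is satisfiable, then so is $\varphi$. If, in addition, $\tau=\top$ and $\mu\equiv0$, then $\varphi$ is h-satisfiable.*

**Proof.** Let $\mathfrak N,s_0\models\varphi^*$. Restrict $\mathfrak N$ to the states satisfying $\exists\Box\Gamma$. Make each $q_i$ true where $B_i$ holds in $\mathfrak N$, and make all other variables false. The resulting model $\mathfrak M$ is serial and contains $s_0$. Its paths are exactly the paths of $\mathfrak N$ satisfying $\Box\Gamma$. By induction, a subformula $\psi$ of $\varphi$ holds at a state or path of $\mathfrak M$ if, and only if, $\psi'$ holds there in $\mathfrak N$. Thus $\mathfrak M,s_0\models\varphi$.

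If $\tau=\top$ and $\mu\equiv0$, then at $\Gamma$-states $B_i$ is equivalent to $\neg\exists(\Gamma\,\mathcal U\,A_{2i})$. This formula cannot fall at a transition leaving a $\Gamma$-state, so $\mathfrak M$ is hereditary. $\square$

For the converse, let $\mathfrak M=(S,\mapsto,V)$ be $\mu$-controlled. Extend it to a model $\mathfrak M^+$ by adding states $a,b,x_0,\dots,x_m$ and the following transitions:

- $a\mapsto a$ and $b\mapsto b$;
- $x_k\mapsto x_{k-1}$, for $k\ge1$;
- $x_k\mapsto a$ for even $k$, and $x_k\mapsto b$ for odd $k$;
- $s\mapsto x_m$, for every $s\in S$;
- $s\mapsto a$ if $q_0$ is true at $s\in S$, and $s\mapsto b$ if it is false;
- whenever $q_i$, with $i\ge 1$, is false at $s\in S$: the transition $s\mapsto x_{2i}$ if $q_{\mu(i)}$ is true at $s$, and $s\mapsto x_{2i-1}$ otherwise.

In $\mathfrak M^+$, the variable $p$ is true only at $a$, and all other variables are false everywhere. Thus $\mathfrak M^+$ is hereditary.

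**Lemma 3.2.** *In $\mathfrak M^+$, the formula $\Gamma$ is true exactly on $S$, and $A_k$ is true exactly at $x_k$.*

**Proof.** We show that, for $k\le m+1$, the formula $D_k$ is true exactly on $S\cup\{x_j:k\le j\le m\}$. Every state except $b$ reaches $a$. This gives the case $k=0$ and shows that $\forall\Box\neg p$ holds only at $b$.

Suppose the claim holds for some $k\le m$, and let $w\in\{a,b\}$ be the state satisfying $u_{k+1}$. Then $D_{k+1}$ holds at a state precisely when a finite path of $D_k$-states leads from it to a predecessor of $w$. This fails at $x_k$, which is not a predecessor of $w$ and has no successor satisfying $D_k$. If $k<m$, every other $D_k$-state has such a path to $x_{k+1}$. If $k=m$, then $w=a$, and (C2) supplies such a path from every state of $S$. $\square$

Say that $\tau$ is *suitable* if, for every $s\in S$, it holds at $s$ in $\mathfrak M^+$ exactly when $q_0$ holds at $s$ in $\mathfrak M$. The formula $\exists\bigcirc p$ is always suitable. The formula $\top$ is suitable if $q_0$ is true throughout $\mathfrak M$.

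**Lemma 3.3.** *If $\mathfrak M$ is $\mu$-controlled, $\tau$ is suitable and $\mathfrak M,s\models\varphi$, then $\mathfrak M^+,s\models\varphi^*$.*

**Proof.** We show by induction on $i$ that, on $S$, the formula $B_i$ in $\mathfrak M^+$ agrees with $q_i$ in $\mathfrak M$. For $i=0$ this is suitability.

Let $i\ge1$. By Lemma 3.2 and the inductive hypothesis, $B_i$ is false at $s_0\in S$ exactly when there is a sequence $s_0\mapsto\cdots\mapsto s_r$ in $S$, with $r\ge 0$, such that either

- $q_{\mu(i)}$ is true at all its states and $s_r\mapsto x_{2i}$, or
- $q_{\mu(i)}$ is false at all its states and $s_r\mapsto x_{2i-1}$.

If $q_i$ is false at $s_0$, we can take $r=0$. Conversely, given such a sequence, $q_i$ is false at $s_r$ by the construction of $\mathfrak M^+$. By (C1), $q_i$ does not fall along the sequence, so it is false at $s_0$.

As $\mathfrak M$ is serial, $\exists\Box\Gamma$ holds exactly on $S$. So the restriction in the proof of Lemma 3.1, applied to $\mathfrak M^+$, returns $\mathfrak M$ with its values of $q_1,\dots,q_n$. The equivalence established there gives $\mathfrak M^+,s\models\varphi^*$. $\square$

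To apply this construction to arbitrary formulas, we remove "next" by the familiar device of marking steps with an auxiliary variable (compare [5] for linear time). For state formulas $\lambda$ and $\psi$, let
$$\mathrm{Con}(\lambda,\psi)=\forall\Box\neg\big(\exists(\lambda\,\mathcal U\,(\lambda\wedge\psi))\wedge\exists(\lambda\,\mathcal U\,(\lambda\wedge\neg\psi))\big).$$
This formula says that $\psi$ does not change at any reachable transition between two $\lambda$-states.

**Lemma 3.4.** *From a formula $\varphi$ one can compute in polynomial time a next-free formula $\varphi^\circ$ that is satisfiable if, and only if, $\varphi$ is. If $\varphi$ is a CTL-formula, so is $\varphi^\circ$.*

**Proof.** Let $t$ be a fresh variable. Let the translation $\widehat{\ \cdot\ }$ fix variables, commute with $\bot$, $\to$ and $\forall$, and satisfy
$$\widehat{\bigcirc\vartheta}=t\,\mathcal U\,\big(\neg t\wedge(\neg t\,\mathcal U\,(t\wedge\widehat\vartheta))\big),\qquad\widehat{\vartheta_1\,\mathcal U\,\vartheta_2}=(t\to\widehat{\vartheta_1})\,\mathcal U\,(t\wedge\widehat{\vartheta_2}).$$
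With $\psi$ ranging over the state subformulas of $\varphi$, put
$$\Theta=t\wedge\forall\Box(\forall\Diamond t\wedge\forall\Diamond\neg t)\wedge\bigwedge_\psi\mathrm{Con}(t,\widehat\psi),\qquad\varphi^\circ=\Theta\wedge\widehat\varphi.$$

Suppose that $\mathfrak N,s_0\models\Theta$ and that all states are reachable from $s_0$. Every path has infinitely many maximal intervals on which $t$ is true, all of them finite. Call them its $t$-intervals, and number them from $0$. Let $\mathfrak N^-$ be the model on the $t$-states in which $s'$ is a successor of $s$ if some path from $s$ has $s'$ as the first state of its $t$-interval number $1$.

For a path $\pi$ starting at a $t$-state, let $\pi^-$ be the sequence of the first states of its $t$-intervals. This is a path of $\mathfrak N^-$, and, by concatenation, every path of $\mathfrak N^-$ has this form. We claim that, for subformulas of $\varphi$:

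- if $s$ is a $t$-state, then $\mathfrak N,s\models\widehat\psi$ exactly when $\mathfrak N^-,s\models\psi$;
- if position $j$ lies in $t$-interval number $k$ of $\pi$, then $\mathfrak N,\pi[j,\infty]\models\widehat\vartheta$ exactly when $\mathfrak N^-,\pi^-[k,\infty]\models\vartheta$.

The proof is by simultaneous induction. For $\forall$, use the correspondence between paths. For a state formula used as a path formula, use $\mathrm{Con}(t,\widehat\psi)$. The translation of $\bigcirc\vartheta$ evaluates $\widehat\vartheta$ at the beginning of the next $t$-interval. The translation of $\mathcal U$ ignores positions where $t$ is false, and by the inductive hypothesis $\widehat{\vartheta_1}$ and $\widehat{\vartheta_2}$ are constant on each $t$-interval. The other cases are immediate.

Thus a model of $\varphi^\circ$ yields a model of $\varphi$. Conversely, let $\mathfrak M,s_0\models\varphi$, with all states reachable from $s_0$. Insert a new state in the middle of each transition, and make $t$ true at the old states only. The resulting model $\mathfrak N$ satisfies $\Theta$ at $s_0$, and $\mathfrak N^-$ is $\mathfrak M$ apart from the value of $t$. So $\mathfrak N,s_0\models\varphi^\circ$.

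For **CTL**, first express $\forall\bigcirc$ through $\exists\bigcirc$. The translation of $\exists\bigcirc\psi$ is equivalent to the **CTL**-formula $\exists(t\,\mathcal U\,(\neg t\wedge\exists(\neg t\,\mathcal U\,(t\wedge\widehat\psi))))$. $\square$

**Theorem 3.5.** *There is a polynomial-time computable map $e$ on CTL\*-formulas, taking CTL-formulas to CTL-formulas, such that $e(\varphi)$ contains only the variable $p$, contains $\bigcirc$ only within $\exists\bigcirc p$, and the following are equivalent:*

1. *$\varphi$ is satisfiable;*
2. *$e(\varphi)$ is satisfiable in a hereditary model where $p$ is true at exactly one state;*
3. *$e(\varphi)$ is satisfiable.*

**Proof.** Rename the variables of $\varphi^\circ$ as $q_1,\dots,q_n$, and put $e(\varphi)=(\varphi^\circ)^*$, with $\mu\equiv0$ and $\tau=\exists\bigcirc p$. Lemmas 3.1 and 3.4 show that 3 implies 1, and clearly 2 implies 3.

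Assume 1, and take a model of $\varphi^\circ$. Replace each state $s$ by two copies $(s,0)$ and $(s,1)$, and each transition $s\mapsto s'$ by the transitions $(s,j)\mapsto(s',1-j)$. Make $q_0$ true exactly at the states $(s,0)$. The formula $\varphi^\circ$ is still satisfied. Since $q_0$ changes at every transition, the new model is $\mu$-controlled. Lemma 3.3 now gives 2. $\square$

Together with (1), this yields the following.

**Theorem 3.6.** *With one variable or with arbitrarily many, h-satisfiability is 2EXPTIME-complete for CTL\* and EXPTIME-complete for CTL.*

## 4 Next-free fragments of CTL\* and CTL over hereditary models

We now show that removing $\exists\bigcirc p$ changes the picture. As in Ladner's algorithm for **S4** [11], the aim is a search of polynomial depth. Formulas containing $\mathcal U$ can both rise and fall in a hereditary model, so we first bound how often they do so.

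**Lemma 4.1.** *If a next-free formula $\forall\vartheta$ falls at a transition, then at that transition one of its positive arguments falls or one of its negative arguments rises.*

**Proof.** Let the transition be $s\mapsto s'$, and let $v$ and $v'$ be the vectors of truth values of the arguments at $s$ and $s'$. Choose a path from $s'$ refuting $\vartheta$, and let $w$ be its sequence of vectors. Since $s$ satisfies $\forall\vartheta$, the sequence $vw$ satisfies $\vartheta$. Since $w$ begins with $v'$, invariance under stuttering shows that $v'w$ refutes $\vartheta$.

Regard the arguments as independent variables. Then $\vartheta$ is monotone in the positive ones and antitone in the negative ones. If no positive argument fell and no negative argument rose, replacing $v$ by $v'$ would preserve the truth of $\vartheta$, a contradiction. $\square$

The proof does not look inside the arguments, so it also covers **CTL**-formulas in the $\leftrightarrow$-notation.

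Fix a next-free formula $\varphi$. The *type of a state* is the set of state subformulas of $\varphi$ true at it.

**Lemma 4.2.** *Along any path of a hereditary model, the type changes*

1. *fewer than $2|\varphi|^2$ times, if $\varphi$ is in the standard notation or is a CTL-formula in the $\leftrightarrow$-notation;*
2. *fewer than $2^r$ times, if $\varphi$ is a circuit with $r$ state subformulas.*

**Proof.** (1) Fix a path. Let $\beta(\psi)$ be the number of its maximal intervals on which $\psi$ is constant. Then $\psi$ falls at most $\beta(\psi)/2$ times and rises at most $\beta(\psi)/2$ times. We prove by induction that $\beta(\psi)\le2|\psi|$.

For variables and $\bot$, we have $\beta\le2$. For an implication or equivalence between $\psi$ and $\chi$, we have $\beta\le\beta(\psi)+\beta(\chi)$. Let $\forall\vartheta$ have arguments $\psi_1,\dots,\psi_k$. By Lemma 4.1, the number $f$ of its falls is at most $\frac12\sum_j\beta(\psi_j)$. It rises at most $f+1$ times, so
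$$\beta(\forall\vartheta)\le2f+2\le2+\sum_j\beta(\psi_j)\le2+2\sum_j|\psi_j|\le2|\forall\vartheta|.$$
Summing over the at most $|\varphi|$ state subformulas gives the bound.

(2) List the state subformulas as $\psi_1,\dots,\psi_r$, each after its own subformulas. On an interval where $\psi_1,\dots,\psi_{i-1}$ are constant, $\psi_i$ cannot fall. For a variable this is heredity, for a Boolean formula it is immediate, and for $\forall\vartheta$ it is Lemma 4.1. So $\psi_i$ splits the interval into at most two parts. In the end there are at most $2^r$ intervals. $\square$

**Lemma 4.3.** *Suppose that $\varphi$ is next-free and that the type changes fewer than $K$ times along every path of every hereditary model. Given $\varphi$ and $K$, one can decide whether $\varphi$ is h-satisfiable in space polynomial in $K$ and the size of $\varphi$, in any of the three notations.*

**Proof.** A *type* is any set of state subformulas of $\varphi$ that respects the Boolean connectives. A *trace* is a sequence $w=T_0\dots T_k$ of types, with $k<K$ and with consecutive members distinct. Write $w,i\models\vartheta$ if $\vartheta$ is true on the sequence $T_i\dots T_kT_kT_k\dots$, its arguments being evaluated by membership.

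Call $w$ *good* if every variable in $T_i$ belongs to all later types, and $w,i\models\vartheta$ whenever $\forall\vartheta\in T_i$. A *request* of $w$ is a pair $(i,\vartheta)$ such that $i\le k$ and $\forall\vartheta$ is a subformula of $\varphi$ outside $T_i$. A trace $w'$ *answers* this request if it begins with $T_0\dots T_i$ and $w',i\not\models\vartheta$. A set of good traces is *closed* if every request of each member is answered by some member.

We claim that $\varphi$ is h-satisfiable if, and only if, some closed set has a member whose first type contains $\varphi$.

Suppose $\varphi$ holds at a state $s_0$ of a hereditary model. For each path from $s_0$, take its sequence of types and contract consecutive repetitions. This gives a trace, which is good by heredity and invariance under stuttering. Let $(i,\vartheta)$ be a request of this trace. Follow the path to a state in its $i$th interval of constant type, and continue from there along a path refuting $\vartheta$. The trace of the new path answers the request. So these traces form a closed set.

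Conversely, let $Q$ be closed. Take as states the non-empty prefixes of members of $Q$. Put a transition from each prefix to each of its one-step extensions, and a loop at each member of $Q$. Evaluate variables by the last type of a prefix. This model is serial and hereditary.

Every path from a prefix $T_0\dots T_i$ ends by looping at some $T_0\dots T_k\in Q$. Its sequence of last types is then a stuttering of $T_i\dots T_kT_k\dots$. Every member of $Q$ extending the prefix arises in this way. By induction, a state subformula is true at a prefix exactly when it belongs to the last type: for $\forall\vartheta$, one direction is goodness and the other is closedness. This proves the claim.

To search for a closed set, define a recursive procedure $\mathrm{Test}(w,j)$, for $0\le j\le K$. It succeeds if $w$ is good and every request $(i,\vartheta)$ of $w$ with $i\ge j$ has an answer $w'$ for which $\mathrm{Test}(w',i+1)$ succeeds. By downward induction on $j$, all members of a closed set pass all tests.

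Conversely, suppose $\mathrm{Test}(w,0)$ succeeds. Fix a tree of successful calls witnessing this, and consider a call $(w',j)$ in it and a request $(i,\vartheta)$ of $w'$. If $i\ge j$, a child call answers the request. If $i<j$, the call has a parent, whose trace agrees with $w'$ at positions $0,\dots,j-1$. The pair $(i,\vartheta)$ is then a request of the parent's trace, with the same answers. By induction on the depth of the call, it is answered in the tree. Hence the traces in the tree form a closed set.

It therefore suffices to run $\mathrm{Test}(w,0)$ for each trace whose first type contains $\varphi$. The recursion has depth at most $K+1$. Each level stores only a trace, a request and a candidate answer, and $w,i\models\vartheta$ can be checked in polynomial time. $\square$

**Theorem 4.4.** *With one variable or with arbitrarily many, h-satisfiability of next-free formulas is PSPACE-complete for CTL\* in the standard notation, and for CTL in the standard notation or the $\leftrightarrow$-notation.*

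**Proof.** Lemmas 4.2(1) and 4.3 give the upper bound.

For the lower bound, we use the PSPACE-completeness of validity in intuitionistic propositional logic [21]. Given an intuitionistic formula, prefix each of its implications with $\forall\Box$ and negate the result, obtaining a next-free **CTL**-formula $\varphi$. Every intuitionistic Kripke model is a hereditary model, and every hereditary model becomes an intuitionistic one when ordered by reachability. So the given formula is refutable exactly when $\varphi$ is h-satisfiable.

Form $\varphi^*$ with $\mu\equiv0$ and $\tau=\top$. A hereditary model with $q_0$ true everywhere is $\mu$-controlled. By Lemmas 3.1 and 3.3, $\varphi$ is h-satisfiable if, and only if, $\varphi^*$ is. $\square$

Since $\mathrm{PSPACE}\subseteq\mathrm{EXPTIME}\ne\mathrm{2EXPTIME}$, we obtain a limit on improving Theorem 3.5.

**Theorem 4.5.** *There is no polynomial-time reduction from satisfiability for CTL\* to h-satisfiability of next-free CTL\*-formulas in the standard notation, however many variables are allowed. The corresponding reduction for CTL exists if, and only if, PSPACE = EXPTIME.*

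## 5 Next-free fragments in succinct notations

Lemma 4.2 leaves room for exponentially many changes in the succinct notations. We now produce them by letting each bit of a counter control the next one.

**Lemma 5.1.** *Given a next-free formula $\varphi$ in the standard notation and a function $\mu$ as in Section 3, one can compute in polynomial time both a circuit and a CTL\*-formula in the $\leftrightarrow$-notation with the following properties. Each is next-free and contains only the variable $p$. Each is h-satisfiable if $\varphi$ has a $\mu$-controlled model with $q_0$ true everywhere, and unsatisfiable if $\varphi$ is unsatisfiable. If $\varphi$ is a CTL-formula, the circuit is a CTL circuit.*

**Proof.** Take $\tau=\top$. As a circuit, $\varphi^*$ has polynomial size, and Lemmas 3.1 and 3.3 apply.

For the $\leftrightarrow$-notation, replace the $B_i$ by $C_0=\top$ and
$$C_i=\neg\exists\Big(\big(\Gamma\wedge(C_{\mu(i)}\leftrightarrow(\Gamma\,\mathcal U\,A_{2i}))\big)\ \mathcal U\ (A_{2i-1}\vee A_{2i})\Big).$$
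Since $C_{\mu(i)}$ occurs only once, $|C_i|=O(n^2)$. The first claim of Lemma 3.1 does not depend on which formulas replace the variables.

For Lemma 3.3, consider a path of $\mathfrak M^+$ that starts in $S$ and might satisfy the outer $\mathcal U$. It has to run through states $s_0,\dots,s_r\in S$ and then enter $x_{2i}$ or $x_{2i-1}$. The formula $\Gamma\,\mathcal U\,A_{2i}$ is true at all of the positions $0,\dots,r$ in the first case, and at none of them in the second. So the equivalence requires $C_{\mu(i)}$ to be true at all these states in the first case and false at all of them in the second. These are the two alternatives in the proof of Lemma 3.3. By induction, $C_i$ agrees with $B_i$ on $S$. $\square$

We use $q_1,\dots,q_\ell$ as the digits of a counter, $q_1$ being the most significant, and call $q_{\ell+1},\dots,q_n$ *data variables*. Put $L=2^\ell-1$ and $t=q_\ell$. Let $\mu(i)=i-1$ for $i\le\ell$, and $\mu(i)=\ell$ for $i>\ell$.

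Call a model *layered* if $q_0$ is true everywhere and every transition either increases the counter by one or is a loop at a state with counter $L$. A layered model is $\mu$-controlled. Indeed, $q_1$ never falls, any other digit falls only when a carry changes the preceding digit, and $t$ changes at every transition other than a loop.

For a Boolean formula $\psi$ and $1\le i\le\ell$, define
$$\mathrm{Succ}(\psi)=\big(t\wedge\exists(t\,\mathcal U\,(\neg t\wedge\psi))\big)\vee\big(\neg t\wedge\exists(\neg t\,\mathcal U\,(t\wedge\psi))\big),$$
$$\mathit{last}=q_1\wedge\dots\wedge q_\ell,\qquad\mathit{inc}_i=\neg\Big(q_i\leftrightarrow\bigwedge_{i<j\le\ell}q_j\Big).$$
Thus $\mathit{inc}_i$ is the $i$th digit of the incremented counter. Let $\mathrm{Count}$ be the conjunction of the next-free **CTL**-formulas
$$\bigwedge_{1\le i\le\ell}\neg q_i,\qquad\forall\Diamond\mathit{last},\qquad\forall\Box(\mathit{last}\to\forall\Box\mathit{last}),\qquad\bigwedge_{1\le i\le n}\big(\mathrm{Con}(t,q_i)\wedge\mathrm{Con}(\neg t,q_i)\big),$$
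$$\bigwedge_{1\le i\le\ell}\forall\Box\big((\mathit{inc}_i\to\neg\mathrm{Succ}(\neg q_i))\wedge(\neg\mathit{inc}_i\to\neg\mathrm{Succ}(q_i))\big).$$

A *block* of a path is a maximal interval on which $t$ is constant. Write $s\Rightarrow s'$ if $s'$ is the first state after the initial block on some path from $s$. Then $\mathrm{Succ}(\psi)$ says that some $\Rightarrow$-successor satisfies $\psi$.

**Lemma 5.2.** *In a layered model, $\mathrm{Count}$ holds at every state with counter $0$. In any model, each path from a state satisfying $\mathrm{Count}$ has exactly $L+1$ blocks. The variables $q_1,\dots,q_n$ are constant on each block, and the successive counter values are $0,\dots,L$.*

**Proof.** In a layered model, $\mathrm{Succ}(\psi)$ agrees with $\exists\bigcirc\psi$ at counter values below $L$ and is false at $L$. The only transitions preserving $t$ are loops. The first claim follows.

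For the second, the formulas $\mathrm{Con}$ give constancy on blocks. The counter starts at $0$ and, by the last conjunct, increases by one modulo $2^\ell$ from each block to the next. By the second and third conjuncts, it reaches $L$ and stays there. $\square$

For **CTL**\*, we reduce from an alternating version of the oracle satisfiability problem of [2]. An instance consists of a number $h\ge1$, in unary, and a Boolean formula $H(y_1,\dots,y_k,w_1,\dots,w_c)$ with $c\ge 1$ and $k\ge ch$. Let $j_r(y)$ be the number with binary digits $y_{(r-1)h+1},\dots,y_{rh}$. The question is whether
$$\exists v_0\,\forall v_1\,\exists v_2\cdots\forall v_{2^h-1}\ \forall y_1\cdots\forall y_k\ \ H\big(y,v_{j_1(y)},\dots,v_{j_c(y)}\big),\tag{2}$$
with all variables ranging over bits.

**Lemma 5.3.** *Deciding (2) is EXPSPACE-hard.*

**Proof.** Every language in EXPSPACE is accepted by an alternating machine in exponential time [4]. So membership of a word $x$ is expressed by an exponentially long alternating prefix of Boolean quantifiers, followed by the condition that a fixed deterministic one-tape machine accepts $x$ and the quantified bits within exponentially many steps.

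Append existential quantifiers over the bits of the computation table of this machine. As in the Cook–Levin theorem, a set of clauses of some fixed width $c$ says that the table is correct and accepting. Insert unused variables so that the prefix becomes $\exists v_0\forall v_1\cdots\forall v_{2^h-1}$, with $h$ polynomial in $|x|$. By the regularity of the table, one can test in polynomial time whether a clause $\bigvee_{r\le c}(v_{j_r}\leftrightarrow e_r)$ belongs to the set, given $x$, the indices $j_r$ in binary, and the bits $e_r$.

Turn this test into a Boolean circuit of polynomial size. Let $y$ consist of the digits of $j_1,\dots,j_c$, the bits $e_r$, and one variable for each gate. Let $F(y)$ say that the gate variables have the correct values and that the output is $1$. Then $H=F(y)\to\bigvee_r(w_r\leftrightarrow e_r)$ is the required instance. $\square$

**Theorem 5.4.** *With one variable or with arbitrarily many, h-satisfiability of next-free CTL\*-formulas is EXPSPACE-complete both in the $\leftrightarrow$-notation and in the circuit notation.*

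**Proof.** Lemmas 4.2(2) and 4.3 give the upper bound for circuits, and hence for the $\leftrightarrow$-notation.

Given an instance of (2), put $\ell=h+k$, so that $2^h+2k-1\le L$. Consider the game in which bits $v_0,\dots,v_L$ are chosen in order, those with even indices by the first player and the others by the second. Set $y_i=v_{2^h+2i-1}$. The first player wins if $H(y,v_{j_1(y)},\dots,v_{j_c(y)})$ is true. She has a winning strategy exactly when (2) holds.

Take a single data variable $z$, and let $[j]$ be the conjunction of literals saying that the counter equals $j$. Define the path formulas
$$Y_i=\Diamond\big(z\wedge[2^h+2i-1]\big),$$
$$W_r=\Diamond\Big(z\wedge\bigwedge_{1\le i\le k}\neg q_i\wedge\bigwedge_{1\le i\le h}\big(q_{k+i}\leftrightarrow Y_{(r-1)h+i}\big)\Big),$$
and put
$$\Phi=\mathrm{Count}\ \wedge\ \forall\Box\big(\neg t\to(\mathrm{Succ}(z)\wedge\mathrm{Succ}(\neg z))\big)\ \wedge\ \forall H(Y_1,\dots,Y_k,W_1,\dots,W_c).$$
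This formula has polynomial length in the standard notation.

By Lemma 5.2, a path from a state satisfying $\mathrm{Count}$ determines a play, where $v_j$ is the value of $z$ on the block with counter $j$. At every position with counter below $2^h$, the formula $Y_i$ has the value $y_i$. Only such positions can witness $W_r$. So, at the beginning of the path, $W_r$ has the value $v_{j_r(y)}$. The last conjunct of $\Phi$ therefore says that the first player wins all these plays.

Suppose she has a winning strategy. Take as states the partial plays $v_0\dots v_j$ consistent with it, with counter $j$ and with $z$ equal to $v_j$. Let transitions extend a play by one bit, put loops at complete plays, and make $q_0$ true everywhere. This layered model satisfies $\Phi$ at its root.

Conversely, let $\Phi$ hold at a state $s_0$ of any model. The first player maintains a finite path from $s_0$ whose blocks carry the bits played so far. She opens with the value of $z$ at $s_0$. When the current counter is even, $t$ is false, so the second conjunct of $\Phi$ lets her extend the path to a block carrying her opponent's next bit. When it is odd and below $L$, she extends the path to any next block and plays the value of $z$ there. The completed path extends to an infinite one, so she wins.

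Thus $\Phi$ has a layered model if (2) holds and is unsatisfiable otherwise. Lemma 5.1 completes the reduction. $\square$

**Theorem 5.5.** *With one variable or with arbitrarily many, h-satisfiability of next-free CTL circuits is EXPTIME-complete.*

**Proof.** For the upper bound, pass to ordinary satisfiability by (1), and then name the state subformulas by fresh variables, placing their definitions under $\forall\Box$.

For the lower bound, we use the following known fact [8, 20]. Given formulas $\alpha$ and $\chi$ whose only modality is $\exists\bigcirc$, it is EXPTIME-hard to decide whether some Kripke model, possibly non-serial, satisfies $\alpha$ somewhere and $\chi$ everywhere. Relativising to a fresh variable lets us assume seriality. Naming subformulas then lets us assume that $\alpha$ is a Boolean formula in variables $z_1,\dots,z_d$, and that $\chi$ is a Boolean combination of the formulas $z_i$ and $\exists\bigcirc z_i$. The question is whether $\alpha\wedge\forall\Box\chi$ is satisfiable.

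Take $z_1,\dots,z_d$ as data variables, put $\ell=d+1$, and let
$$\Phi=\mathrm{Count}\wedge\alpha\wedge\forall\Box(\neg\mathit{last}\to\widetilde\chi),$$
where $\widetilde\chi$ results from replacing each $\exists\bigcirc z_i$ in $\chi$ by $\mathrm{Succ}(z_i)$.

From a model of $\alpha\wedge\forall\Box\chi$ we obtain a layered model of $\Phi$. Its states are the pairs $(s,j)$ with $0\le j\le L$. It has transitions $(s,j)\mapsto(s',j+1)$ whenever $s\mapsto s'$ and $j<L$, and loops at the states $(s,L)$.

For the converse, let $Z_0$ be the set of all assignments to $z_1,\dots,z_d$. Let $Z_{j+1}$ consist of the assignments $v$ for which there is a non-empty $Y\subseteq Z_j$ such that $\chi$ holds at a state with assignment $v$ whose successors have exactly the assignments in $Y$. These sets decrease, and $L\ge2^d$, so $Z_{L+1}=Z_L$. Choosing a witnessing set $Y$ for each member of $Z_L$ thus turns $Z_L$, if it is non-empty, into a serial model where $\chi$ holds everywhere.

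Now let $\Phi$ hold at $s_0$. By induction on $j$, each state reachable from $s_0$ with counter $L-j$ has its assignment in $Z_j$. In the inductive step, take for $Y$ the assignments of the $\Rightarrow$-successors, and use Lemma 5.2 and $\widetilde\chi$. So the assignment at $s_0$ lies in $Z_L$ and satisfies $\alpha$, whence $\alpha\wedge\forall\Box\chi$ is satisfiable. Lemma 5.1 completes the reduction. $\square$

## 6 Alternating-time temporal logics

Fix a non-empty finite set of agents $\mathbb{AG}=\{1,\dots,k\}$. The language of **ATL**\* has, in place of $\forall$, a quantifier $\langle\!\langle C\rangle\!\rangle$ for each $C\subseteq\mathbb{AG}$. In **ATL**, these quantifiers and the temporal connectives occur only in the combinations $\langle\!\langle C\rangle\!\rangle\bigcirc$, $\langle\!\langle C\rangle\!\rangle\Box$ and $\langle\!\langle C\rangle\!\rangle\,\mathcal U$.

In a concurrent game model, each agent has a non-empty set of actions at each state, and a choice of actions by all agents determines the next state. A strategy selects an agent's action given the sequence of states visited so far. A state satisfies $\langle\!\langle C\rangle\!\rangle\vartheta$ if the agents in $C$ have strategies under which all resulting paths from that state satisfy $\vartheta$. A model is *turn-based* if at each state only one agent, its owner, may have more than one action.

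A game model has an underlying Kripke model, in which $s\mapsto s'$ if some choice of actions leads from $s$ to $s'$. The quantifiers $\langle\!\langle\varnothing\rangle\!\rangle$ and $\langle\!\langle\mathbb{AG}\rangle\!\rangle$ are the $\forall$ and $\exists$ of that model. We call a game model hereditary if its underlying model is. Formula (1), with $\langle\!\langle\varnothing\rangle\!\rangle$ for $\forall$, shows that h-satisfiability is in EXPTIME for **ATL** [9] and in 2EXPTIME for **ATL**\* [19].

## 7 Single-variable fragments of ATL\* and ATL over hereditary models

With one agent, **ATL** and **ATL**\* are notational variants of **CTL** and **CTL**\*, so Theorems 3.6 and 4.4 apply. With two agents, Lemma 4.1 has no analogue: an agent can repeatedly lose and regain the ability to enforce $\Diamond p$ while $p$ stays false. This lets us dispense with $\exists\bigcirc p$.

Assume that there are at least two agents. Obtain $f(\varphi)$ from the formula $e(\varphi)$ of Theorem 3.5 by replacing $\exists\bigcirc p$ with $\langle\!\langle\{1\}\rangle\!\rangle\Diamond p$, and the remaining $\forall$ and $\exists$ with $\langle\!\langle\varnothing\rangle\!\rangle$ and $\langle\!\langle\mathbb{AG}\rangle\!\rangle$. Then $f(\varphi)$ is next-free and contains only the variable $p$. It is an **ATL**-formula if $\varphi$ is a **CTL**-formula.

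**Lemma 7.1.** *If $f(\varphi)$ is satisfiable, then so is $\varphi$. If $\varphi$ is satisfiable, then $f(\varphi)$ is satisfiable in a hereditary turn-based model where $p$ is true at exactly one state.*

**Proof.** Suppose $f(\varphi)$ holds at a state of a game model. In the underlying Kripke model, make a fresh variable true exactly where $\langle\!\langle\{1\}\rangle\!\rangle\Diamond p$ holds. With this variable as $\tau$, the formula $(\varphi^\circ)^*$ is true at that state. By Lemmas 3.1 and 3.4, $\varphi$ is satisfiable.

Suppose $\varphi$ is satisfiable, and let $\mathfrak M^+$ be the model of $e(\varphi)$ obtained in the proof of Theorem 3.5. Each of its states has a transition to exactly one of $a$ and $b$. Give the states with a transition to $a$ to agent $1$, and all other states to agent $2$. The owner of a state chooses its successor.

At a state of the first kind, agent $1$ enforces $\Diamond p$ by moving to $a$. At a state of the second kind, $p$ is false and agent $2$ can move to $b$. Hence $\langle\!\langle\{1\}\rangle\!\rangle\Diamond p$ and $\exists\bigcirc p$ hold at the same states, and so do $f(\varphi)$ and $e(\varphi)$. $\square$

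Lemma 7.1 and the upper bounds of Section 6 give the following.

**Theorem 7.2.** *For every fixed set of at least two agents, h-satisfiability is 2EXPTIME-complete for ATL\* and EXPTIME-complete for ATL. This holds with one variable or with arbitrarily many, and with or without "next". The lower bounds also hold over turn-based models.*

## 8 Discussion

The single variable of [17] needs to change its value at most once on each path. It cannot be restricted to no changes at all: if $p$ is constant along paths, a single-variable formula is decided by substituting $\top$ and $\bot$ for $p$ and evaluating two variable-free formulas.

The informal argument of [17] against hereditary valuations is borne out for next-free branching-time formulas in the standard notation, with a quadratic bound on the number of changes of type. In that setting, even **CTL**\* drops to PSPACE. The argument fails once we admit the subformula $\exists\bigcirc p$, a second agent, shared subformulas, or primitive equivalence between path formulas. The last of these adds no expressive power, yet it raises the complexity from PSPACE to EXPSPACE.

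Our lower bounds rely on "until", both to recognise the states $x_k$ and to confine a path to a stretch on which a controlling formula is constant. We have not determined the corresponding classification for one hereditary variable when $\Diamond$ and $\Box$ are the only temporal connectives.

## References

1. R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *Journal of the ACM* 49(5), 2002.
2. L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1, 1991.
3. C. Berkholz, D. Kuske, C. Schwarz. Modal logic is more succinct iff bi-implication is available in some form. *STACS*, 2024.
4. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.
5. S. Demri, Ph. Schnoebelen. The complexity of propositional linear temporal logics in simple cases. *Information and Computation* 174(1), 2002.
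6. E. A. Emerson, J. Y. Halpern. Decision procedures and expressiveness in the temporal logic of branching time. *Journal of Computer and System Sciences* 30(1), 1985.
7. E. A. Emerson, C. S. Jutla. The complexity of tree automata and logics of programs. *SIAM Journal on Computing* 29(1), 1999.
8. M. J. Fischer, R. E. Ladner. Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences* 18(2), 1979.
9. V. Goranko, G. van Drimmelen. Complete axiomatization and decidability of alternating-time temporal logic. *Theoretical Computer Science* 353, 2006.
10. J. Y. Halpern. The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. *Artificial Intelligence* 75(2), 1995.
11. R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6(3), 1977.
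12. L. Lamport. What good is temporal logic? *Information Processing 83*, 1983.
13. I. Nishimura. On formulas of one variable in intuitionistic propositional calculus. *Journal of Symbolic Logic* 25(4), 1960.
14. S. Pfau. Boolean basis and succinctness of modal logic and computation tree logic via Hella-Vilander games. arXiv:2611.41525, 2026.
15. M. Rybakov. Complexity of intuitionistic and Visser's basic and formal logics in finitely many variables. *Advances in Modal Logic* 6, 2006.
16. M. Rybakov. Modelling of logical systems by means of their fragments (in Russian). arXiv:2512.23509, 2025.
17. M. Rybakov, D. Shkatov. Complexity and expressivity of branching- and alternating-time temporal logics with finitely many variables. *ICTAC*, LNCS 11187, 2018. arXiv:1810.09142.
18. M. Rybakov, D. Shkatov. Complexity and expressivity of propositional dynamic logics with finitely many variables. *Logic Journal of the IGPL* 26(5), 2018.
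19. S. Schewe. ATL\* satisfiability is 2EXPTIME-complete. *ICALP*, 2008.
20. E. Spaan. *Complexity of Modal Logics*. PhD thesis, University of Amsterdam, 1993.
21. R. Statman. Intuitionistic propositional logic is polynomial-space complete. *Theoretical Computer Science* 9(1), 1979.
22. M. Y. Vardi, L. Stockmeyer. Improved upper and lower bounds for modal logics of programs. *STOC*, 1985.
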